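\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Structure of Core-Periphery Communities\\ for Large Rate Budgets:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online communities are often organized around a few agents who collect and relay the content of the others. Su and Marbach modeled such a community as a game and stated a characterization of its Nash equilibrium. Two parts of that characterization are false: the equilibrium need not be unique, and more central agents need not follow the core at a higher rate. In this paper, we correct both parts and give a short proof of the corrected characterization for large rate budgets, under the positive-utility assumption of the original model. The main tool is a single estimate for an agent who divides a budget among several sources.
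\end{abstract}

\section{Introduction}

Empirical work on social networks distinguishes two roles within a community~\cite{yang,warmbrodt}. Periphery agents look for content that matches their interests, and core agents gain an audience by gathering such content. Su and Marbach~\cite{sm} turned this description into a game in which each agent divides a budget of following rates among its sources. Their main result is a characterization in four parts~\cite[Propositions 1--4]{sm}. It asserts that (1) the Nash equilibrium is unique, and that for large budgets (2) the core and every periphery agent follow each other, (3) the links between periphery agents obey a threshold rule, and (4) the rates to and from the core are higher for agents closer to the center of the community.

This result cannot be proved as stated, because it has counterexamples. In this paper, we prove the following version of it. We assume that the budgets are large and that, without delay, the content of the community has positive total utility for each periphery agent.
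\begin{itemize}
\item There is exactly one equilibrium with property (2). With at least four periphery agents, it is the only equilibrium in which the core has a follower. There is always a further equilibrium in which the core has none.
\item Property (3) holds in every equilibrium, and the threshold is the cost of processing an item.
\item In the equilibrium with property (2), the rates at which the core follows the periphery are ordered as in (4). With at least three periphery agents, the rates at which the periphery follows the core are ordered as in (4) if the weight of outside content exceeds an explicit positive constant, and are not so ordered if it is below that constant. We do not decide the case of equality.
\end{itemize}

Our analysis starts from the observation that an agent with a large budget loses almost nothing by splitting it evenly among the sources that are worth their cost. Comparison with this split determines which sources a best response uses, and the first order condition then gives the rates. The proofs, which are in the appendix, are self-contained.

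\section{Related Work}

Core-periphery structure has been documented for Twitter~\cite{yang} and for video bloggers~\cite{warmbrodt}. Its simplest form, the star, appears in the network formation games of Jackson and Wolinsky~\cite{jw} and of Bala and Goyal~\cite{bg}. Hojman and Szeidl~\cite{hs} obtain a star as the only nonempty equilibrium architecture; our uniqueness statement makes a similar exception. More recently, Arieli et al.~\cite{arieli} derived core-periphery networks from the maximization of centrality. In these models agents choose links rather than rates. Budgets of following rates were studied by Jiang et al.~\cite{jiang}, and agents with heterogeneous interests by Hegde et al.~\cite{hegde}.

The closest work is that of Su and Marbach~\cite{sm}, which contains the only earlier argument for the characterization that we know of. It consists of twelve lemmas, an application of Neyman's theorem on concave potentials~\cite{neyman}, and an iteration of best responses. Two of its steps fail. First, Neyman's theorem requires convex strategy sets, whereas the rates in~\cite[Appendix A]{sm} range over sets of the form $\{0\}\cup[\mu_0,M]$. Second, \cite[Appendix D]{sm} infers that an agent who values the core more follows it at a higher rate. This overlooks that the agent may also have better alternatives to the core.

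We use several ideas from earlier work. That the total utility is a potential in the sense of Monderer and Shapley~\cite{ms}, and that its concavity should yield uniqueness, are observations of~\cite{sm}. The step from concavity to uniqueness is the standard one for smooth concave potentials~\cite{neyman}; we apply it after the set of links has been determined. Our formula for the rates is an analogue of Kleinrock's square-root capacity assignment~\cite{kleinrock}.

In summary, the model and the potential come from~\cite{sm}. What we add is a common treatment of all best responses, which removes the need for an iteration, together with the corrected statements and the counterexamples.

\section{Core-Periphery Community}

We work with the model of~\cite{sm}, in shorter notation.

\paragraph{Agents:}
The community has one core agent and $K\ge2$ periphery agents, whose main interests are equally spaced on an interval. After rescaling the interval we may take the set of periphery agents to be $C_p=\{1,\dots,K\}$. Its center is $I_0=(K+1)/2$.

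\paragraph{Interests:}
An item produced by agent $j$ interests agent $i$ with probability
$$p_{ij}=f(|i-j|),$$
where $f:[0,K-1]\to[0,1]$ is concave and strictly decreasing.\footnote{In~\cite{sm} the domain is written as $[0,\infty)$, on which a nonnegative, nonincreasing concave function is constant. We therefore impose the conditions only on the range of distances that occur. Strictness is used only in Proposition~\ref{prop:rates}.} We write
$$P_i=\sum_{j\ne i}p_{ij}.$$

\section{Utility of Periphery Agents}

The core follows agent $j$ at rate $x_j$. Periphery agent $i$ follows the core at rate $u_i$, agent $j\ne i$ at rate $v_{ij}$, and outside platforms at rate $\lambda_i$. In~\cite{sm} these rates are called $\mu_c(y_j)$, $\mu(y_c|y_i)$, $\mu(y_j|y_i)$ and $\lambda(y_i)$.

Following a source at rate $t$ discounts its content by the factor
$$g(t)=e^{-\alpha/t},\qquad g(0)=0,$$
where $\alpha>0$. Each item received has a processing cost $c\in(0,1)$. Let $I(t)=1$ for $t>0$ and $I(0)=0$. We divide all utilities by the rate $r_p>0$ at which a periphery agent produces content.

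\paragraph{Utility from the Core Agent:}
Relayed content is discounted twice, so that agent $i$ obtains from the core the utility
$$R_i=\sum_{j\ne i}\big[p_{ij}\,g(x_j)g(u_i)-c\big]I(x_j)I(u_i).$$

\paragraph{Total Utility:}
Outside platforms produce items at rate $r_0>0$, each of interest with probability $B_0$. With $\rho=r_0/r_p$, the total utility of agent $i$ is
$$U_i=R_i+\sum_{j\ne i}\big[p_{ij}\,g(v_{ij})-c\big]I(v_{ij})+\rho\big[B_0\,g(\lambda_i)-c\big]I(\lambda_i).$$

\section{Agents' Decisions and Interactions}

\subsection{Decision Problems}

All rates are nonnegative. The core chooses $x=(x_j)$ to maximize $\sum_iR_i$, subject to $\sum_jx_j\le M_c$. Periphery agent $i$ chooses its own rates to maximize $U_i$, subject to
$$u_i+\sum_{j\ne i}v_{ij}+\lambda_i\le M_p.$$
Throughout, the budgets $M_c,M_p>0$ vary and all other parameters are fixed.

\subsection{Nash Equilibrium}

\begin{definition}
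A feasible allocation of rates is a Nash equilibrium if the rates of each agent are a best response to those of the others. It is \emph{idle} if $u_i=0$ for all $i$, and \emph{active} otherwise. It is \emph{complete} if $x_i>0$ and $u_i>0$ for all $i$.
\end{definition}

\subsection{Existence of a Unique Complete Equilibrium}

All results below are under the following assumption, which is Assumption~1 of~\cite{sm}.

\begin{assumption}\label{ass}
$P_i>(K-1)c$ for every $i\in C_p$.
\end{assumption}

Su and Marbach also assume that $c>e^{-1}$. Our proofs do not need this, and our counterexamples are compatible with it.

\begin{prop}\label{prop:unique}
An idle Nash equilibrium exists for all budgets. There is a constant $m$ such that for $M_c,M_p>m$ there is exactly one complete Nash equilibrium.
\end{prop}

For large budgets the game thus has at least two equilibria, contrary to~\cite[Proposition 1]{sm}. From now on $m$ denotes the constant chosen in the proof of Proposition~\ref{prop:unique}.

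\section{Structural Properties of Core-Periphery Communities}

\subsection{Condition for Core-Periphery Communities to Emerge}

We first ask whether a community can settle between the idle and the complete state.

\begin{prop}\label{prop:emerge}
If $K\ge4$ and $M_c,M_p>m$, then every active Nash equilibrium is complete. In particular, there is exactly one active Nash equilibrium.
\end{prop}

Under these conditions, idle equilibria are the only exceptions to Propositions~1 and~2 of~\cite{sm}. Examples in Appendix~\ref{app:emerge} show that there can be several active equilibria if either the condition on $K$ or the condition on the budgets is dropped.

\subsection{Connectivity between Periphery Agents}

We turn to the direct links.

\begin{prop}\label{prop:threshold}
If $M_c,M_p>m$, then in every Nash equilibrium $v_{ij}>0$ holds if and only if $p_{ij}>c$.
\end{prop}

This proves~\cite[Proposition 3]{sm}, with the same explicit threshold for all agents.

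\subsection{Following Rates}

The sources that compete with the core for the budget of agent $i$ enter through the weights
$$Q_i=\sum_{j\ne i:\;p_{ij}>c}\sqrt{p_{ij}},
\qquad
\beta=\begin{cases}\sqrt{\rho B_0}&\text{if }B_0>c,\\ 0&\text{otherwise.}\end{cases}$$
Write $i\succ j$ if $|i-I_0|<|j-I_0|$. Such pairs exist when $K\ge3$, and we will see that they satisfy $P_i>P_j$. Let
\begin{equation}\label{eq:beta}
\beta^*=\max_{i\succ j}\frac{Q_i\sqrt{P_j}-Q_j\sqrt{P_i}}{\sqrt{P_i}-\sqrt{P_j}}.
\end{equation}

\begin{prop}\label{prop:rates}
Let $K\ge3$. As $\min(M_c,M_p)\to\infty$, the complete Nash equilibrium satisfies
\begin{equation}\label{eq:limits}
\frac{x_i}{M_c}\to\frac{\sqrt{P_i}}{\sum_j\sqrt{P_j}},
\qquad
\frac{u_i}{M_p}\to\frac{\sqrt{P_i}}{\sqrt{P_i}+Q_i+\beta}.
\end{equation}
Moreover $\beta^*>0$, and the following hold once both budgets are large enough.
\begin{enumerate}
\item[a)] $x_i>x_j$ whenever $i\succ j$.
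\item[b)] If $\beta>\beta^*$, then $u_i>u_j$ whenever $i\succ j$.
\item[c)] If $\beta<\beta^*$, then $u_i<u_j$ for some pair $i\succ j$.
\end{enumerate}
\end{prop}

Part a) is one of the two inequalities in~\cite[Proposition 4]{sm}. The other is the conclusion of b), which is asserted there without any condition on $\beta$. By c), it fails for large budgets in every instance with $K\ge3$ and $B_0\le c$. For example, $K=3$, $f(d)=1-d/4$ and $B_0\le c=1/2$ give
$$\frac{u_1}{M_p}\to\frac{\sqrt5}{\sqrt5+\sqrt3}>\frac12,
\qquad
\frac{u_2}{M_p}\to\frac1{1+\sqrt2}<\frac12.$$
The central agent 2 values the core more than agent 1 does, but it also has two neighbors to follow instead of one.

\section{Conclusions}

Under Assumption~\ref{ass} and for large budgets, the game of Su and Marbach has the following structure.
\begin{enumerate}
\item[a)] {\bf Connectivity of the Core Agent:} Exactly one equilibrium links the core to all periphery agents in both directions. For $K\ge4$, all other equilibria are idle (Propositions~\ref{prop:unique} and~\ref{prop:emerge}).
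\item[b)] {\bf Connectivity of Periphery Agents:} A direct link is present exactly when its undelayed content is worth more than the processing cost (Proposition~\ref{prop:threshold}).
\item[c)] {\bf Interaction Rates:} In the complete equilibrium, the core gives more attention to more central agents. Whether they also give more attention to the core depends on the outside content (Proposition~\ref{prop:rates}).
\end{enumerate}
Su and Marbach propose to infer from measured rates how central an agent is. Our results support this for the rates chosen by the core, but not in general for those chosen by the periphery.

\appendix

\section{PROOF OF PROPOSITION \ref{prop:unique}}

We first describe the best responses, and then deduce existence and uniqueness. When the rates of the others are fixed, every agent solves a problem of the form
\begin{equation}\label{eq:problem}
\text{maximize }\sum_{k=1}^n\big[a_kg(t_k)-b_k\big]I(t_k)
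\quad\text{subject to }t_k\ge0,\ \sum_kt_k\le M,
\end{equation}
with $a_k,b_k\ge0$. If $A$ and $B$ denote the supports of $x$ and $u$, the coefficients are as follows.
$$\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc}
\text{rate}&x_j&u_i&v_{ij}&\lambda_i\\ \hline
a&\sum_{i\ne j}p_{ij}g(u_i)&\sum_{j\ne i}p_{ij}g(x_j)&p_{ij}&\rho B_0\\
b&c\,|B\setminus\{j\}|&c\,|A\setminus\{i\}|&c&\rho c
\end{array}$$
All utilities are upper semicontinuous, since each is a continuous function minus positive multiples of indicators of open sets. In particular, best responses exist.

\begin{lemma}\label{lem:split}
Let $\varepsilon=\alpha n\sum_ka_k/M$, and suppose that $a_k-b_k>\varepsilon$ for some $k$. Then the support $D$ of any solution of~\eqref{eq:problem} contains every such $k$. For each $k\in D$ the $k$th term is positive, so that $a_k>b_k$, and
\begin{equation}\label{eq:sqrt}
a_k\big(1-g(t_k)\big)\le\varepsilon,
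\qquad
\frac{t_k}{M}=\frac{\sqrt{a_kg(t_k)}}{\sum_{l\in D}\sqrt{a_lg(t_l)}}.
\end{equation}
\end{lemma}

\begin{proof}
The $k$th term is at most $\max(a_k-b_k,0)$. Since $1-g(t)\le\alpha/t$, giving rate $M/n$ to each $k$ with $a_k>b_k$ comes within $\varepsilon$ of the sum of these bounds. At an optimum, each term is therefore within $\varepsilon$ of its own bound.

A source with $a_k-b_k>\varepsilon$ thus has a positive term, which any additional rate would increase. Hence the whole budget is spent, and only on positive terms. This gives the claims about $D$ and the inequality in~\eqref{eq:sqrt}. Finally, the marginal utilities $\alpha a_kg(t_k)/t_k^2$ must agree on $D$, which gives the equality.
\end{proof}

For $S\subseteq C_p$ let
$$s_i(S)=\sum_{j\in S\setminus\{i\}}(p_{ij}-c),
\qquad
N(S)=\{i\in C_p: s_i(S)>0\}.$$
Assumption~\ref{ass} says that $N(C_p)=C_p$, and it implies $f(1)>c$. Let $\gamma$ be the smallest positive number among $\rho(B_0-c)$ and the finitely many $s_i(S)$. The latter include all $p_{ij}-c$ with $i\ne j$, so $\gamma<1$. Put $T=2K\alpha/\gamma>\alpha$, and call a vector of rates \emph{fast} if its nonzero entries are at least $T$.

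\begin{lemma}\label{lem:response}
There is $m\ge KT$ such that the following hold for $M_c,M_p>m$.
\begin{enumerate}
\item[a)] Every best response of periphery agent $i$ is fast, has $v_{ij}>0$ exactly when $p_{ij}>c$, and has $\lambda_i>0$ exactly when $B_0>c$. If $x$ is fast with support $A$, it has $u_i>0$ exactly when $i\in N(A)$.
\item[b)] If $u$ is fast with support $B$ and $N(B)\ne\emptyset$, then every best response of the core is fast with support $N(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coefficients in the table are bounded, so $\varepsilon=O(1/M)$ uniformly in the rates of the other agents. Choose $m\ge KT$ so that $M>m$ implies
$$\varepsilon<\gamma/2\quad\text{and}\quad \varepsilon\le\kappa\,(1-g(T)),
\qquad\text{where }\kappa=c\min(1,\rho).$$
Every source with $a>b$ has $a>\kappa$. Whenever Lemma~\ref{lem:split} applies, a best response is therefore fast by~\eqref{eq:sqrt}, uses every source with $a-b\ge\gamma/2$, and uses no source with $a\le b$.

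For $v_{ij}$ and $\lambda_i$, the difference $a-b$ is either at most $0$ or at least $\gamma$. Since $f(1)>c$, Lemma~\ref{lem:split} always applies to a periphery agent. If $x$ is fast, the coefficients of $u_i$ satisfy
$$s_i(A)-\gamma/2=s_i(A)-K\alpha/T\le a-b\le s_i(A).$$
This proves a). If $u$ is fast, the coefficients of $x_j$ satisfy the same bounds with $s_j(B)$ in place of $s_i(A)$, which proves b).
\end{proof}

\paragraph{Idle equilibrium.}
For arbitrary budgets, let $x=0$. Then $U_i$ does not depend on $u_i$, so each periphery agent has a best response with $u_i=0$. Against these responses the objective of the core is identically zero, and we have an equilibrium.

\paragraph{Existence of a complete equilibrium.}
Let $M_c,M_p>m$ and $G=\sum_iU_i$. When a single agent changes its rates, $G$ changes by the same amount as that agent's objective. Take a maximizer of $G$ on the nonempty compact set of feasible allocations with $x_i,u_i\ge T$ for all $i$. By Lemma~\ref{lem:response} and $N(C_p)=C_p$, switching any one agent to a best response leaves the allocation in this set, and so cannot increase $G$. The maximizer is therefore a complete equilibrium.

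\paragraph{Uniqueness.}
Suppose that there are two complete equilibria. By Lemma~\ref{lem:response} they are fast and have the same support. On the segment joining them, $G$ is a constant plus a positive combination of terms $e^{-\psi}$, where $\psi=\sum_k\alpha/t_k$ is a sum over one or two rates $t_k\ge T>\alpha$. Every rate in the support occurs in some term. The derivatives of $\psi$ in a direction $w\ne0$ of its variables satisfy
$$(\psi')^2\le2\sum_k\frac{\alpha^2w_k^2}{t_k^4}<2\sum_k\frac{\alpha w_k^2}{t_k^3}=\psi'',$$
so that $(e^{-\psi})''<0$. Hence $G$ is strictly concave on the segment, and at one endpoint its derivative toward the other is positive. But this derivative is the sum of the derivatives obtained by moving one agent at a time, and at an equilibrium none of these is positive. This contradiction completes the proof.\qed

\section{PROOF OF PROPOSITION \ref{prop:emerge}}\label{app:emerge}

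Let $A$ and $B$ be the supports of $x$ and $u$ in an active equilibrium. By Lemma~\ref{lem:split}, $R_i>0$ for each $i\in B$. Thus $0<\sum_iR_i\le\sum_{j\in A}s_j(B)$, and $N(B)\ne\emptyset$. Lemma~\ref{lem:response} now shows in turn that $u$ is fast, that $x$ is fast with $A=N(B)$, and that $B=N(A)$. The proposition then follows from the next lemma.

\begin{lemma}
If $K\ge4$ and nonempty sets $A,B\subseteq C_p$ satisfy $A=N(B)$ and $B=N(A)$, then $A=B=C_p$.
\end{lemma}

\begin{proof}
Put $h=f-c$ and $H_l=h(1)+\dots+h(l)$. Assumption~\ref{ass} for agent 1 gives $H_{K-1}>0$. By monotonicity and by Jensen's inequality, respectively,
$$H_l>0\quad(1\le l\le K-1),\qquad h(d)>0\quad(0\le d\le K/2).$$
Suppose that some agent is missing from $A\cap B$, and let $k$ be one closest to $I_0$. By symmetry we may assume that $k\notin A$ and $r=k-I_0\ge0$. Then $s_k(B)\le0$, and $J=\{i\in C_p:|i-I_0|<r\}$ is contained in $A\cap B$. We reach a contradiction in each of three cases.

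\emph{Case 1: $r\le1/2$.} All agents are within $K/2$ of $k$, so $s_k(B)\le0$ forces $B=\{k\}$ and hence $A=C_p\setminus\{k\}$. Since $k\ge3$,
$$s_{k-1}(A)=\big(H_{k-2}-h(1)\big)+H_{K-k+1}>0,$$
although $k-1\notin B$.

\emph{Case 2: $r\ge1$ and no element of $A$ exceeds $k$.} Every $i<k$ with $h(k-i)>0$ belongs to $B$. This is clear for $i\in J$. Otherwise $i<I_0$, and every element of $A$ is within $\max(k-i,K/2)$ of $i$. All terms of $s_i(A)$ are then positive, and there is at least one because $J\ne\emptyset$. The agents to the right of $k$ are within $K/2$ of $k$, so we conclude that $s_k(B)\ge H_{k-1}>0$.

\emph{Case 3: $r\ge1$ and some $j\in A$ exceeds $k$.} The function
$$F(t)=\sum_{i\in B\setminus\{k\}}h(|t-i|)$$
is concave on $[1,K]$, with $F(k)=s_k(B)$ and $F(j)\ge s_j(B)-h(1)>-h(1)$. We also have
$$F(I_0)\ge\sum_{i\in J}h(|i-I_0|)\ge r\,h(1).$$
For the last inequality, interpolate linearly between the values $h(|i-I_0|)$ at $i\in J$ and the value $0$ at $I_0\pm r$. The sum is the area under this concave graph, which covers a triangle of base $2r$ and height $h(1)$. Concavity of $F$ now gives
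$$(j-I_0)\,s_k(B)\ge(j-k)F(I_0)+rF(j)>0.$$
This is again a contradiction.
\end{proof}

The following two examples show that the hypotheses of the proposition cannot be dropped. They are not used in the proofs.

\paragraph{Fewer than four agents.}
Let $K=2$, or let $K=3$ and $f(2)\le c$, as in the example after Proposition~\ref{prop:rates}. Then $N(N(\{2\}))=\{2\}$. For $M_c,M_p>m$, let the core spend its whole budget on agent 2, and let the periphery agents play best responses. By Lemmas~\ref{lem:split} and~\ref{lem:response}, this is an active equilibrium that is not complete.

\paragraph{A small budget.}
Let $K=4$, $f(d)=1-d/30$, $c=1/2$, $\alpha=1$ and $M_c=2$, and let $M_p$ be large. If $x=(2,0,0,0)$, the core is a source with $a-b\ge0.9e^{-1/2}-1/2>0$ for agents 2, 3 and 4. The even split in the proof of Lemma~\ref{lem:split} then gives a larger value of $G$ than any allocation with $u=0$. A global maximizer of $G$ is therefore an active equilibrium. Its vector $x$ is not symmetric about $I_0$: otherwise all $x_j\le1$, so $g(x_j)<c$, and by Lemma~\ref{lem:split} nobody would follow the core. Its mirror image is thus a second active equilibrium.

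\section{PROOF OF PROPOSITION \ref{prop:threshold}}

In an equilibrium each periphery agent plays a best response, so the claim is contained in Lemma~\ref{lem:response}\,a).\qed

\section{PROOF OF PROPOSITION \ref{prop:rates}}

In the complete equilibrium Lemma~\ref{lem:split} applies to every agent, and every source in use has $a>\kappa$. By the inequality in~\eqref{eq:sqrt}, $g(t)\to1$ for each positive rate $t$ as $\min(M_c,M_p)\to\infty$. The coefficients $a$ of $x_i$ and of $u_i$ therefore both tend to $P_i$. The equality in~\eqref{eq:sqrt}, with the supports given by Lemma~\ref{lem:response}, yields~\eqref{eq:limits}.

We have $P_i=P_{K+1-i}$, and
$$P_{i+1}-P_i=f(i)-f(K-i)>0\qquad\text{for }i<K/2.$$
Hence $P_i>P_j$ for $i\succ j$, and a) follows from~\eqref{eq:limits}. For such a pair, the limit of $(u_i-u_j)/M_p$ has the sign of
$$\beta\big(\sqrt{P_i}-\sqrt{P_j}\big)-\big(Q_i\sqrt{P_j}-Q_j\sqrt{P_i}\big).$$
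As there are finitely many pairs, b) and c) follow from~\eqref{eq:beta}.

It remains to show that $\beta^*>0$, for which we use the pair $2\succ1$. Let $\sigma=\sqrt{f(1)}$ and $\tau=\sqrt{f(K-1)}<\sigma$. Then $P_2-P_1=\sigma^2-\tau^2$ and $Q_2-Q_1\ge\sigma-\tau$. The sum $W=\sum_{d=1}^{K-1}\sqrt{f(d)}$ is at least $Q_1$, and it is at least $(K-1)(\sigma+\tau)/2$ because $\sqrt f$ is concave. By the Cauchy--Schwarz inequality, $P_1\ge W^2/(K-1)\ge Q_1(\sigma+\tau)/2$. Therefore
$$\frac{P_2}{P_1}\le1+\frac{2(\sigma-\tau)}{Q_1}<\Big(1+\frac{\sigma-\tau}{Q_1}\Big)^2\le\Big(\frac{Q_2}{Q_1}\Big)^2.$$
The pair $2\succ1$ thus contributes a positive value to the maximum in~\eqref{eq:beta}.\qed

\end{document}
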